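# The Symmetric Perceptron: What a Change of Decision Rule Can and Cannot Achieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catania, Decelle and Korpe computed the teacher-student phase diagram of a binary Perceptron whose labels are set by two symmetric hyperplanes. We ask how far its Bayes-optimal part can be improved by another sign-symmetric rule with two labels, keeping binary weights and i.i.d. patterns. We prove that two hyperplanes give the lowest second-order threshold, and that the spinodal of every such rule is at least an explicit constant. Numerically this constant is 1.25, against 1.30 for two hyperplanes at margin $\kappa=1$. The spinodal of a noiseless rule always exceeds the information bound by a universal factor. In contrast, we construct noisy symmetric rules, with very little information per label, whose spinodal is within any factor $1+\varepsilon$ of that bound. The same construction characterizes all limits of rescaled learning curves with overlap below one. It also gives noiseless symmetric rules with arbitrarily many first-order transitions.

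## I. INTRODUCTION

In the binary Perceptron, the examples determine the teacher well before message passing finds it. For the sign rule, the teacher dominates the equilibrium measure from the sample density $\alpha\simeq1.245$, while a suboptimal state survives up to the spinodal $\alpha\simeq1.49$ [1,2]. Catania, Decelle and Korpe [3] studied the rule that reports whether a pattern lies between two symmetric hyperplanes. They traced a second-order line, a first-order line and a spinodal as functions of the margin $\kappa$. They also proposed that sign symmetry generically produces two stages of learning, a continuous onset and then a jump to the teacher.

The margin is only one parameter of the decision rule. Here we let the whole rule vary, in the Bayes-optimal setting with binary weights, two labels and i.i.d. patterns. We find that the thresholds of [3] are hard to improve: no symmetric rule lowers the best second-order threshold, and a numerical evaluation of our bound leaves about 4% for the spinodal. The two-stage scenario, however, is far from being forced by the symmetry. Once label noise, rescaling of $\alpha$ and limits are allowed, the learning curve is constrained by a single monotonicity condition.

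The closest earlier work is that of Barbier et al. [2]. They proved the free-entropy formula for a general rule and evaluated it for several examples, including two hyperplanes at $\kappa\simeq0.674$. Benedetti et al. [4] showed that rapidly oscillating rules raise the algorithmic threshold. Known ways of closing a metastable window change the patterns [5] or the prior [6]. We are not aware of an earlier optimization of the spinodal over rules, or of a description of the learning curves that rules can produce.

Several of our tools are borrowed. Matching two curves under an area constraint is a principle of coding theory [7], and the curve we match also arises for Raptor codes at low signal-to-noise ratio [8]. Our construction uses the masking of a rare Gaussian shift, familiar from sparse mixture detection [9]. The bounds use the optimality of score thresholds for one-bit Fisher information [10], the rotation argument of [11], and an expansion at the uninformative fixed point as in [12].

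Section II defines the model. Section III gives the lower bounds, Section IV the constructions, and Section V our conclusions. The proofs are in Appendices A and B.

## II. DEFINITION OF THE MODEL

The teacher $\boldsymbol w_0$ and the $M=\alpha N$ patterns $\boldsymbol\xi^\mu$ are independent and uniform in $\{\pm1\}^N$. A *rule* is a function $f:\mathbb R\to[0,1]$ that has finitely many discontinuities and is not almost everywhere constant. Each pattern independently receives the label $-1$ with probability $f(\boldsymbol w_0\cdot\boldsymbol\xi^\mu/\sqrt N)$, and $+1$ otherwise. The student knows $f$ and samples from the posterior. The rule is fixed as $N\to\infty$.

A rule is *symmetric* if it is even. It is *noiseless* if its values lie in $\{0,1\}$, so that it consists of finitely many parallel hyperplanes. The model of [3] at $T=0$ is $f_\kappa(z)=\mathbf 1\{|z|>\kappa\}$.

Let $Z$ be a standard Gaussian, with density $\varphi$ and upper tail $\Phi$. Let $H$ be the binary entropy in nats, and put $\bar f=\mathbb Ef(Z)$. At overlap $R$, let $\omega\sim\mathcal N(0,R)$ and $p(\omega)=\mathbb E_Zf(\omega+\sqrt{1-R}\,Z)$. The rule enters the thermodynamics through

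$$
J(R)=H(\bar f)-\mathbb E H(p(\omega)),\qquad F(R)=\mathbb E\frac{p'(\omega)^2}{p(\omega)(1-p(\omega))}. \tag{1}
$$

The function $J$ is continuous and convex on $[0,1]$, and $F=2J'>0$ on $(0,1)$ (Appendix A1).

The binary weights enter through the conjugate overlap $\hat R=h(R)$, defined by inverting $R=\mathbb E\tanh(\hat R+\sqrt{\hat R}Z)$. Standard identities for the binary Gaussian channel [13] read

$$
\frac{dR}{d\hat R}=\mathbb E\,\mathrm{sech}^4(\hat R+\sqrt{\hat R}Z),\qquad 1-R=e^{-\hat R/2}\,\mathbb E\,\mathrm{sech}(\sqrt{\hat R}Z),\qquad \int_0^\infty(1-R)\,d\hat R=2\ln2 .
$$

They give

$$
h'\ge1,\qquad h(R)=R+R^2+O(R^3),\qquad h(R)\le2\ln\frac1{1-R},\qquad \int_0^1h=2\ln2. \tag{2}
$$

Define

$$
\mathcal S_\alpha(R)=\alpha J(R)-\frac12\int_0^Rh . \tag{3}
$$

We use the following result of [2], which covers $\pm1$ patterns and the rules above. The quenched free entropy per weight converges to $\ln2-\alpha H(\bar f)+\max_{[0,1]}\mathcal S_\alpha$. Whenever the maximizer is unique, the absolute teacher-student overlap converges to it in probability. For $f_\kappa$, this is the Bayes-optimal formula of [3].

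Let $R_f(\alpha)$ be the largest maximizer, which we call the *learning curve*. It is nondecreasing because $J$ is increasing, and its jumps are the first-order transitions. Let $\alpha_c^{(1)}=\inf\{\alpha:R_f(\alpha)=1\}$.

The saddle-point iteration is $R\mapsto h^{-1}(\alpha F(R))$. It is also the state evolution of Bayes-optimal message passing [2]. For a symmetric rule, $R=0$ is a fixed point, which loses stability at $\alpha_c^{(2)}=\lim_{R\to0}h(R)/F(R)$. For any rule, the *spinodal* and the *information bound* are

$$
\alpha_{\rm sp}=\sup_{0<R<1}\frac{h(R)}{F(R)},\qquad \alpha_{\rm inf}=\frac{\ln2}{J(1)}. \tag{4}
$$

Above $\alpha_{\rm sp}$ the iteration reaches $R=1$ from every positive start. Below it, small starts remain trapped. Since $J(1)$ is the mutual information between a label and the teacher's field, $\alpha_{\rm inf}$ is the density at which the labels could first carry one bit per weight. Comparing $\mathcal S_\alpha(1)$ with $\mathcal S_\alpha(0)$, and noting that $\mathcal S_\alpha$ is increasing for $\alpha>\alpha_{\rm sp}$, we get

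$$
1\le\alpha_{\rm inf}\le\alpha_c^{(1)}\le\alpha_{\rm sp}. \tag{5}
$$

## III. LOWER BOUNDS ON THE TRANSITION LINES

### A. The second-order line and the spinodal

By (5), the first-order line cannot fall below 1, the value found in [2] at $\kappa\simeq0.674$. For the other two lines, define for $t,b>0$

$$
I(t,b)=\frac{[\varphi(b-t)-\varphi(b+t)]^2}{P(1-P)},\qquad P=\Phi(b-t)+\Phi(b+t),\qquad \mathcal M(t)=\sup_{b>0}I(t,b).
$$

**Theorem 1.** *Every symmetric rule, noisy or noiseless, satisfies*

$$
\alpha_c^{(2)}(f)\ge\inf_{\kappa>0}\alpha_c^{(2)}(f_\kappa),\qquad 
\alpha_{\rm sp}(f)\ge\alpha_\star:=\frac{h(1/2)}{2\,\mathbb E\mathcal M(|Z|)}. \tag{6}
$$

Numerically, the infimum is 0.767, reached at $\kappa\simeq1.48$, and

$$
\alpha_\star\simeq1.25,\qquad \alpha_{\rm sp}(f_{\kappa=1})\simeq1.30 .
$$

These decimals come from ordinary numerical evaluation (Appendix A2), without certified error bounds. They indicate that no symmetric arrangement of hyperplanes or noise improves on the spinodal at $\kappa=1$ by more than about 4%.

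### B. The suboptimal branch exists at every margin

In [3], the Bayes-optimal spinodal appears to merge with the second-order line below a threshold margin. The two lines in fact never meet.

**Theorem 2.** *Let $f$ be symmetric with $m=\mathbb E[f(Z)(Z^2-1)]\ne0$. Put $g_-=m/\bar f$ and $g_+=-m/(1-\bar f)$. Then*

$$
\frac{h(R)}{F(R)}=\frac{\bar f(1-\bar f)}{m^2}\Big[1+(1+g_++g_-)R+O(R^2)\Big],\qquad 1+g_++g_->0. \tag{7}
$$

*Hence $\alpha_{\rm sp}>\alpha_c^{(2)}$. Between these densities, the iteration started at small $R>0$ converges to a fixed point in $(0,1)$, which tends to zero as $\alpha\downarrow\alpha_c^{(2)}$.*

For $f_\kappa$ we have $m=2\kappa\varphi(\kappa)$, so the theorem applies to every $\kappa>0$. The branch need not be the equilibrium state. As $\kappa\to0$, the coefficient $1+g_++g_-$ vanishes like $\sqrt{2/\pi}\,\kappa$, which makes the separation hard to resolve numerically.

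### C. Noiseless rules stay away from the information bound

A rule with unbalanced labels has a large spinodal, but it also supplies little information per example. It could therefore still be efficient relative to $\alpha_{\rm inf}$. Without noise, there is a universal loss.

**Theorem 3.** *There is an absolute constant $\gamma>0$ such that every noiseless rule, symmetric or not, has $\alpha_{\rm sp}\ge(1+\gamma)\,\alpha_{\rm inf}$.*

## IV. RULES WITH A PRESCRIBED PHASE DIAGRAM

We combine wide margins with a uniform background of label noise. An example with a large teacher field $z$ typically has $\omega\simeq Rz$. Suppose such examples form a fraction $e^{-L}$ of those labeled $-1$. The student can tell them from the background only when $Rz^2/2>L$. A margin at distance $z$ should therefore add a step to $F$ at $R=2L/z^2$, and steps generate all nondecreasing functions.

To make this precise, fix two functions:

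- an even step function $\psi$, with finitely many steps and $\mathbb E\psi(Z)=0$;
- a nondecreasing $C^1$ function $G$ on $[0,\infty)$, with $G(0)=0$ and $G'$ compactly supported in $(0,\infty)$.

Put $\nu(x)=|x|^{-5}G'(x^{-2})$, with $\nu(0)=0$. For large $L$ and $0<\delta\le1$, let $\tau=e^{-L}$ and $\Lambda=\sqrt{2L/\delta}$, and define

$$
\ell(z)=1+\sqrt\tau\,\psi(z)+\frac{\tau}{2L}\,\frac{\nu(z/\Lambda)}{\Lambda\varphi(z)},\qquad 
f=\theta\ell,\qquad \theta=\frac{\tau^2}{\|\ell\|_\infty^2},\qquad \lambda=\frac1{\theta\tau}. \tag{8}
$$

Then $f$ is even and $0\le f\le\tau^2$. Write $\psi_R(\omega)=\mathbb E_Z\psi(\omega+\sqrt{1-R}Z)$.

**Lemma 4.** *As $L\to\infty$, the rule (8) has the following properties.*

*(a) If $\delta=1$, then $2\lambda J(R)\to\mathbb E\psi_R^2+\int_0^RG$ uniformly on $[0,1]$. Also, $\lambda F(R)\to\mathbb E(\psi_R')^2+G(R)$ uniformly on compact subsets of $(0,1)$.*

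*(b) If $\delta=\tau^2$ and $\psi=0$, then $2\lambda J(\delta u)\to\int_0^uG$ uniformly for bounded $u$. Also, $\lambda J(R)\le C(1+R/\delta)$ for $R\le1/2$, with $C$ independent of $L$.*

### A. Reaching the information bound

**Theorem 5.** *For every $\varepsilon>0$ there is a noisy symmetric rule with $\alpha_{\rm sp}\le(1+\varepsilon)\,\alpha_{\rm inf}$.*

Thus the noiseless assumption in Theorem 3 cannot be dropped. By (5), the metastable window $(\alpha_c^{(1)},\alpha_{\rm sp})$ of these rules has relative width at most $\varepsilon$, with no structure in the patterns or the weights. The gain is in efficiency per bit: the labels carry very little information, so $\alpha_{\rm inf}$ itself is very large.

### B. The possible learning curves

**Theorem 6.** *Let $\rho:(0,\infty)\to[0,1)$ be nondecreasing. The following are equivalent.*

*(i) There are symmetric, possibly noisy, rules $f_n$ and scales $\lambda_n>0$ such that $R_{f_n}(\lambda_na)\to\rho(a)$ at every continuity point $a$ of $\rho$.*

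*(ii) The function $a\mapsto h(\rho(a))/a$ is nondecreasing.*

Condition (ii) says that the conjugate overlap per unit of sample density, $\hat R/\alpha$, cannot decrease as data accumulate.

### C. Many transitions without noise

**Theorem 7.** *For every $n$ there is a noiseless symmetric rule $f$ whose learning curve has at least $n$ jumps while $0<R_f<1/2$. The same holds for every symmetric rule $\tilde f$ with $\mathbb E|\tilde f(Z)-f(Z)|$ small enough.*

The two-stage scenario therefore fails on an open set of rules, including some with $T=0$ and finitely many hyperplanes. In our example the jumps occur at very small overlaps.

## V. CONCLUSIONS

We have separated the features of the Bayes-optimal phase diagram of [3] that follow from sign symmetry from those that depend on the rule. Symmetry imposes the bounds (6). It also ensures that a linear instability of the paramagnet always produces a continuous branch. It does not limit the number of first-order transitions, and for noisy rules it does not impose a minimal relative width on the metastable window.

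The exact infimum of the spinodal over symmetric rules remains open between $\alpha_\star$ and $\alpha_{\rm sp}(f_{\kappa=1})$. Our bounds concern the spinodal (4), and we do not claim hardness for all algorithms. We have also not treated the mismatched case of [3], in which a noiseless teacher is learned at positive temperature.

## Appendix A: Lower Bounds

Throughout the appendices, $s=1-R$.

### A1. Basic identities

The convexity of $J$ is known [2], and we recall a short proof. Regard $\omega$ as a Brownian motion at time $R$. Since $\partial_Rp=-p''/2$, both $p$ and $p'$ are martingales for $R<1$. Itô's formula and $H''(p)=-1/[p(1-p)]$ give $2J'=F$. The map $(p,v)\mapsto v^2/p+v^2/(1-p)$ is convex, so $F$ is nondecreasing. Continuity of $J$ at $R=1$ follows from martingale convergence.

With $f$ evaluated at $\omega+\sqrt sZ$, we have $\sqrt s\,p'=\mathbb E_Z[fZ]$ and $sp''=\mathbb E_Z[f(Z^2-1)]$. The Cauchy–Schwarz inequality gives

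$$
sp'^2\le\mathrm{Var}_Z f\le p(1-p),\qquad sp'^2\le p\,\mathbb E_Z[fZ^2]=p(p+sp''). \tag{A1}
$$

For $m=\mathbb E[f(Z)(Z^2-1)]$, Gaussian integration by parts gives

$$
\mathbb Ep''=m,\qquad \mathbb E[\omega p']=Rm,\qquad \mathbb E[\omega^2p]=R\bar f+R^2m. \tag{A2}
$$

### A2. Proof of Theorem 1

Fix $R$ and $\omega>0$, and put $t=\omega/\sqrt s$. The variable $X=|t+Z|$ has density $\varphi(x-t)+\varphi(x+t)$ on $x>0$. The logarithmic derivative of this density in $t$ is $S(x)=x\tanh(tx)-t$, which increases with $x$. Since $f$ is even,

$$
p=\mathbb Ef(\sqrt sX),\qquad \sqrt s\,p'=\mathbb E[f(\sqrt sX)S(X)].
$$

Replacing $f$ by $1-f$ leaves the integrand of $F$ unchanged, so we may assume $p'\ge0$ at this $\omega$. Choose $b$ with $\mathbb P(X>b)=p$. Pointwise,

$$
\big(\mathbf 1\{X>b\}-f(\sqrt sX)\big)\big(S(X)-S(b)\big)\ge0 .
$$

Taking expectations gives

$$
0\le\sqrt s\,p'\le\mathbb E[S(X)\mathbf 1\{X>b\}]=\varphi(b-t)-\varphi(b+t).
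$$

The integrand of $F$ is even in $\omega$, so

$$
F(R)\le\frac1s\,\mathbb E\,\mathcal M\big(\sqrt{R/s}\,|Z|\big).
$$

Setting $R=1/2$ in (4) proves the spinodal bound.

Equation (A3) below gives $\alpha_c^{(2)}=\bar f(1-\bar f)/m^2$, which is infinite if $m=0$. We may assume $m\ge0$. Choose $\kappa$ with $\bar f_\kappa=\bar f$. Then $(f_\kappa(z)-f(z))(z^2-\kappa^2)\ge0$ for all $z$, so $m(f)\le m(f_\kappa)$. This proves the other bound. ∎

*Numerical values.* At $R=1/2$, the margin $\kappa=1$ corresponds to $b=\sqrt2$.

| $t$ | 0.5 | 1 | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|---|
| maximizing $b$ | 1.40 | 1.37 | 1.57 | 2.00 | 2.50 | 3.00 |
| $\mathcal M(t)$ | 0.240 | 0.524 | 0.624 | 0.636 | 0.637 | 0.637 |
| $I(t,\sqrt2)$ | 0.240 | 0.524 | 0.617 | 0.558 | 0.409 | 0.242 |

The bound is nearly attained because the best $b$ varies little over the range that carries most of the Gaussian weight. The trapezoidal rule with step $1/2$ gives $2\mathbb E\mathcal M(|Z|)\simeq0.682$ and $h(1/2)\simeq0.851$. For $\kappa=1$, the ratio $h/F$ is about $1.25$, $1.29$, $1.295$, $1.28$ and $1.26$ at $R\simeq0.35$, $0.50$, $0.55$, $0.68$ and $0.77$, with its maximum near $R=0.57$.

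### A3. Proof of Theorem 2

The function $p$ is smooth near $(\omega,R)=(0,0)$, is even in $\omega$, and solves $\partial_Rp=-p''/2$. Hence, for some constant $m_4$,

$$
p=\bar f+\frac m2(\omega^2-R)+O(\omega^4+R^2),\qquad 
p'=m\omega+\frac{m_4}6(\omega^3-3R\omega)+O\big(|\omega|(\omega^4+R^2)\big).
$$

By (A1), the integrand of $F$ is at most $1/s$. Values of $\omega$ outside a fixed neighborhood of zero therefore contribute an exponentially small amount. Using $\mathbb E[\omega(\omega^3-3R\omega)]=0$ and $\mathbb E[\omega^2(\omega^2-R)]=2R^2$, we obtain

$$
F(R)=\frac{m^2R}{\bar f(1-\bar f)}\big[1-(g_++g_-)R\big]+O(R^3). \tag{A3}
$$

Together with (2), this gives the expansion in (7).

Now $1+g_\pm$ is the conditional mean of $Z^2$ given the label $\pm1$, so $g_\pm>-1$. Since $m\ne0$, one of $g_+$ and $g_-$ is positive. Thus $1+g_++g_->0$, and $h/F>\alpha_c^{(2)}$ for all small $R>0$.

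If $\alpha_c^{(2)}<\alpha<\alpha_{\rm sp}$, then $\alpha F-h$ is positive near zero and negative somewhere in $(0,1)$. The iteration is monotone, so from a small start it converges to the smallest positive zero of $\alpha F-h$. By (7), this zero tends to $0$ as $\alpha\downarrow\alpha_c^{(2)}$. ∎

### A4. Proof of Theorem 3

Assume $\bar f\le1/2$, and write $H_0=H(\bar f)$, which equals $J(1)$ for a noiseless rule. We must bound $\alpha_{\rm sp}H_0$ away from $\ln2$.

*Unbalanced labels.* By (A1) and (A2),

$$
F=\mathbb E\Big[\frac{p'^2}p+\frac{p'^2}{1-p}\Big]\le\frac{2\bar f}s+\mathbb E[f(Z)Z^2].
$$

Apply Jensen's inequality under the density $f\varphi/\bar f$, using $\mathbb Ee^{Z^2/4}=\sqrt2$. This gives

$$
\mathbb E[f(Z)Z^2]\le4\bar f\ln(\sqrt2/\bar f)\le6H_0 .
$$

Fix $R$ with $h(R)=7$. Since $\bar f/H_0\to0$ as $\bar f\to0$, there is an absolute $p_0\in(0,1/2)$ such that $\bar f\le p_0$ implies $F(R)\le7H_0$. In that case $\alpha_{\rm sp}H_0\ge1>\ln2$.

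*Labels with $\bar f>p_0$.* Let $Z'$ be an independent copy of $Z$, and put

$$
Z_j=Z\cos\frac{j\pi}{2n}+Z'\sin\frac{j\pi}{2n},\qquad R=\cos\frac\pi{2n}.
$$

The variables $Z_0$ and $Z_n$ are independent, while consecutive ones have correlation $R$. A union bound gives

$$
p_0\le2\bar f(1-\bar f)=\mathbb P\big(f(Z_0)\ne f(Z_n)\big)\le n\,\mathbb P\big(f(Z_0)\ne f(Z_1)\big)=2n\,\mathbb E[p(1-p)].
$$

Since $H(p)\ge2p(1-p)$ and $H_0\le1$, we get $J(R)\le H_0(1-p_0/n)$. Integrating $\alpha_{\rm sp}F\ge h$ and using (2),

$$
\alpha_{\rm sp}H_0\Big(1-\frac{p_0}n\Big)\ge\frac12\int_0^Rh=\ln2-O\Big(\frac{\ln n}{n^2}\Big).
$$

A sufficiently large absolute $n$ completes the proof. ∎

## Appendix B: Constructions

### B1. Proof of Lemma 4

Let $K(x)=x\ln x-x+1$ and $\mathrm{Ent}(X)=\mathbb EK(X)-K(\mathbb EX)$. Then $J=\mathrm{Ent}(p)+\mathrm{Ent}(1-p)$, and

$$
0\le\mathrm{Ent}(1-p)\le\frac{\mathrm{Var}(p)}{1-\bar f}\le2\theta^2\|\ell\|_\infty^2=2\theta\tau^2 .
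$$

Write $p/\theta=1+\sqrt\tau\,\psi_R+y$, where $y\ge0$ comes from the last term of $\ell$. For $R>0$, the variable $t=\omega/\sqrt R$ and the teacher's field form an exchangeable Gaussian pair. Therefore

$$
y=\frac\tau{2L}\frac{r(t)}{\varphi(t)}, \tag{B1}
$$

where $r$ is the density of $\sqrt R\,\Lambda x+\sqrt s\,Z$ when $x$ is distributed according to the finite measure $\nu(x)\,dx$. In particular $\mathbb Ey=O(\tau/L)$. The density $r$ is bounded uniformly in $R$ and $L$: use the Gaussian summand if $R\le1/2$, and the boundedness of $\nu$ otherwise.

For $|v|\le1/2$ and all $y\ge0$,

$$
K(1+v+y)=K(1+v)+\int_0^y\ln(1+v+x)\,dx=K(1+v)+y\ln(1+y)+O(y).
$$

Also, $K(1+v)=v^2/2+O(|v|^3)$, $K(\mathbb E\ell)=O(\tau^2)$, and $\mathrm{Ent}$ is homogeneous of degree one. Hence, uniformly in $R$,

$$
2\lambda J(R)=\mathbb E\psi_R^2+\frac1L\int r(t)\ln(1+y)\,dt+O(1/L). \tag{B2}
$$

Set $R=\delta u$ with $u>0$ fixed. By (B1),

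$$
\ln y=-L+t^2/2+\ln r(t)+O(\ln L).
$$

Since $r$ is bounded and has second moment $O(L)$, the Gaussian maximum-entropy bound gives $\int r|\ln r|=O(\ln L)$. Under $t=\sqrt{2Lu}\,x+\sqrt sZ$, we have $t^2/(2L)\to ux^2$ in $L^1$. Finally, $|\ln(1+y)-(\ln y)_+|\le\ln2$. The integral term of (B2) thus converges to

$$
\int(ux^2-1)_+\,\nu(x)\,dx=\int_0^u(u-v)G'(v)\,dv=\int_0^uG ,
$$

where we substituted $v=x^{-2}$.

This proves both limits for $J$ pointwise. They are uniform on compact intervals because the functions are monotone and the limits are continuous. In case (a), the functions are convex and the limit is $C^1$ on $(0,1)$, with $\frac d{dR}\mathbb E\psi_R^2=\mathbb E(\psi_R')^2$. The derivatives therefore converge locally uniformly.

For the bound in (b), insert $\ln(1+y)\le C+t^2/2$ and $\int t^2r\le C(1+LR/\delta)$ into (B2). ∎

### B2. Proof of Theorem 5

Approximate $(1+\eta)(z^2-1)/2$ in $L^2(\varphi)$, with $\eta>0$ small. This gives an even centered step function $\psi$ with

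$$
c:=\mathbb E[\psi(Z)(Z^2-1)]>1,\qquad \mathbb E\psi(Z)^2\le\tfrac12+\varepsilon .
$$

We use (8) with $\delta=1$, and show that $\lambda F>h$ on all of $(0,1)$ for a suitable $G$ and large $L$. The cutoffs $R_0<R_1$ below depend only on $\psi$. The function $G$ is chosen next, and $L$ last.

*Small overlaps.* For any fixed $G$, we have $m=\theta(c\sqrt\tau+O(\tau))$ and $\bar f=\theta(1+O(\tau))$. By Cauchy–Schwarz and (A2),

$$
\lambda F\ge\lambda\frac{(\mathbb E[\omega p'])^2}{\mathbb E[\omega^2p]}=\frac{\lambda Rm^2}{\bar f+Rm}=(c^2+o(1))R,
$$

uniformly in $R$. Choose $R_0<1/2$ with $h(R)<cR$ on $(0,R_0]$. Then $\lambda F>h$ there for large $L$.

*Large overlaps.* The function $\psi$ has a jump at some $z_0$. For small $s$, on the window $|\omega-z_0|\le\sqrt s$, we have $|\psi_R'|\ge c_1/\sqrt s$. The window has probability at least $c_1\sqrt s$, where $c_1>0$ depends only on $\psi$.

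Since $\nu$ vanishes near zero, for large $L$ the centers $\sqrt R\,\Lambda x$ of the Gaussian mixture $r$ lie at distance at least 1 from the corresponding values of $t$. So $r$ and $r'$ are bounded there, uniformly in $s$. By (B1), $y$ and $y'$ are $O(\tau)$ on the window, and

$$
\lambda\frac{p'^2}{p}=\frac{(\psi_R'+O(\sqrt\tau))^2}{1+o(1)}\ge\frac{c_1^2}{2s}.
$$

Thus $\lambda F\ge c_1^3/(2\sqrt s)$. By (2), this exceeds $h$ on an interval $[R_1,1)$ with $R_1>1/2$.

*Intermediate overlaps.* By (2), $h(R)-R$ is nonnegative and nondecreasing. Choose $G$ equal to it on $[R_0,R_1]$ and no larger on the rest of $[0,1)$. To do so, multiply $h(R)-R$ by an increasing smooth cutoff below $R_0$, and multiply its derivative by a decreasing smooth cutoff above $R_1$.

Cauchy–Schwarz gives $\mathbb E(\psi_R')^2\ge(\mathbb E[\omega\psi_R'])^2/R=c^2R$. By Lemma 4(a), $\lambda F$ converges uniformly on $[R_0,R_1]$ to a function that is at least $h+(c^2-1)R_0$.

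Together, the three ranges give $\alpha_{\rm sp}\le\lambda$ for large $L$. Moreover,

$$
2\lambda J(1)\to\mathbb E\psi^2+\int_0^1G\le\tfrac12+\varepsilon+\big(2\ln2-\tfrac12\big)=2\ln2+\varepsilon .
$$

Since $2\ln2>1$, we have $\lambda\le(1+\varepsilon)\alpha_{\rm inf}$ for large $L$. ∎

### B3. Proof of Theorem 6

*(i) implies (ii).* If $R_f(\alpha)<1$, stationarity gives $h(R_f(\alpha))/\alpha=F(R_f(\alpha))$. This also holds when $R_f(\alpha)=0$, since $F(0)=0$ for a symmetric rule. The right side is nondecreasing in $\alpha$. Passing to the limit proves (ii) on the continuity points of $\rho$. For arbitrary $a<a'$, approach $a$ from above and $a'$ from below through continuity points, and use the monotonicity of $\rho$.

*(ii) implies (i).* If $\rho\equiv0$, take any fixed symmetric rule and $\lambda_n\to0$. Otherwise (ii) forces $\rho(a)\to0$ as $a\to0$ and $\rho(a)\to1$ as $a\to\infty$. For $0<R<1$ we may therefore define

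$$
A(R)=\inf\{a:\rho(a)\ge R\}\in(0,\infty),\qquad F_*(R)=h(R)/A(R).
$$

We check that $F_*$ is nondecreasing. Let $R<R'$. If $A(R)=A(R')$, the claim follows from the monotonicity of $h$. Otherwise, for $A(R)<a<a'<A(R')$,

$$
\frac{h(R)}a\le\frac{h(\rho(a))}a\le\frac{h(\rho(a'))}{a'}\le\frac{h(R')}{a'} .
$$

Letting $a\downarrow A(R)$ and $a'\uparrow A(R')$ gives $F_*(R)\le F_*(R')$. The function $F_*$ is also integrable, since $F_*\le h/A(1/2)$ on $[1/2,1)$.

By truncation and smoothing, $F_*$ is a limit in $L^1(0,1)$ of functions $G$ allowed in (8). Lemma 4(a) with $\psi=0$, and a diagonal choice, give symmetric rules with $2\lambda_nJ_n(R)\to\int_0^RF_*$ uniformly. Hence, uniformly on $[0,1]$,

$$
\mathcal S_{\lambda_na}(R)\to\frac12\int_0^Rh(v)\Big(\frac a{A(v)}-1\Big)dv .
$$

If $\rho$ is continuous at $a$, the integrand is positive for $0<v<\rho(a)$ and negative for $v>\rho(a)$. The limit therefore has the unique maximizer $\rho(a)$, and the maximizers converge to it. ∎

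### B4. Proof of Theorem 7

*A model potential.* For $u\ge0$ and $1\le a\le(n+1)^2$, let

$$
Q(u)=\max_{0\le j\le n+1}\Big(ju-\frac{j^4}4\Big),\qquad \Psi_a(u)=aQ(u)-\frac{u^2}2 .
$$

The kinks of $Q$ are at $u_j=[j^4-(j-1)^4]/4\in((j-1)^3,j^3)$, for $1\le j\le n+1$. Set $u_{n+2}=\infty$. The potential has two properties.

1. No $u_j$ maximizes $\Psi_a$, because the derivative jumps upward there.
2. For $a=j^2$, all maximizers lie in $(u_j,u_{j+1})$. Indeed, the parabola coming from the $i$th line has maximum $a[a^2-(a-i^2)^2]/4$, attained at $u=ai$. The only maximizer is thus $j^3$.

By compactness, both properties persist under a sufficiently small uniform perturbation of the family $\Psi_a$. Choose $G$ by smoothing $Q'$ close to its jumps, so that they hold with $\int_0^uG$ in place of $Q$.

*A noisy rule.* Use (8) with $\psi=0$ and $\delta=\tau^2$, and put $\alpha=a\lambda\delta^2$. By Lemma 4(b) and (2),

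$$
2\delta^{-2}\mathcal S_\alpha(\delta u)\to a\int_0^uG-\frac{u^2}2, \tag{B3}
$$

uniformly for bounded $u$ and for $a$ in the above range.

Larger overlaps cannot maximize $\mathcal S_\alpha$, because $\mathcal S_\alpha(0)=0$ and $\mathcal S_\alpha$ is negative there. For a large constant $U$ and $U\delta\le R\le1/2$, Lemma 4(b) and $h(R)\ge R$ give

$$
\mathcal S_\alpha(R)\le Ca\delta(\delta+R)-R^2/4<0 .
$$

Since $\nu$ has compact support, $\ln(1/\theta)=O(L/\delta)$. Therefore $\alpha H(\bar f)=O(\lambda\delta^2\theta L/\delta)=O(L\tau)$, and for $R\ge1/2$ and large $L$,

$$
\mathcal S_\alpha(R)\le\alpha H(\bar f)-1/16<0. \tag{B4}
$$

Fix a large $L$. Properties 1 and 2 then hold for the global maximizers of $\mathcal S_\alpha$, in the variable $u=R/\delta$.

*Removing the noise.* Divide $[0,k]$ into cells of length $1/k$. In each cell, set $f^{(k)}=1$ on a subinterval whose length is the integral of $f$ over the cell. Set $f^{(k)}=0$ on the rest of $[0,\infty)$, and extend it evenly. These noiseless rules converge weakly-* to $f$ as $k\to\infty$.

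Their means converge to $\bar f$, and their smoothings $p$ converge pointwise for each $R<1$. By dominated convergence and monotonicity, their functions $J$ converge uniformly on $[0,1/2]$. The bound (B4) depends only on the mean. Hence properties 1 and 2 hold for $f^{(k)}$ when $k$ is large.

The learning curve of $f^{(k)}$ lies in $(\delta u_j,\delta u_{j+1})$ at $\alpha=j^2\lambda\delta^2$, stays below $1/2$, and takes none of the values $\delta u_j$ in between. It must therefore jump between each consecutive pair of these $n+1$ densities. Both $\bar f$ and $J$ are continuous in the distance $\mathbb E|\tilde f(Z)-f(Z)|$, so the same conclusion holds for all sufficiently close symmetric rules. ∎
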